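# Real-Valued Single-Source Shortest Paths in $O(n^2)$ Expected Time on Endpoint-Independent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolliopoulos and Stein gave a deterministic algorithm that finds single-source shortest paths, or reports a negative cycle, in $O(n^2\log n)$ expected time on an $n$-vertex network whose real edge costs have an endpoint-independent distribution. We give a short proof of this result by means of a simpler algorithm, and improve the bound to $O(n^2)$ for the same distributions. The algorithm is Bellman-Ford with a stopping rule, followed by one run of Dijkstra's algorithm. It needs neither sorting nor heaps, and its probabilistic analysis consists of exchanging two entries of the cost matrix.

## 1 Introduction

Let $G$ be a directed network with $n$ vertices, real edge costs and a source $s$. In the single-source shortest path problem (SSSP) we must find a cheapest path from $s$ to every vertex, or report that $G$ has a cycle of negative cost. On dense networks the Bellman-Ford algorithm [B58, FF62] does this in $O(n^3)$ time.

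The main theorem of Kolliopoulos and Stein [KS95, Theorem 2.1] gives a deterministic algorithm with $O(n^2\log n)$ expected time in Bloniarz's *endpoint-independent* model [B83]. The only assumption of this model is that exchanging the costs of two edges leaving the same vertex preserves the distribution. Their proof turns each Bellman-Ford pass into a shortest path problem in an auxiliary network. That problem is solved by the algorithm of Moffat and Takaoka [MT87], whose average-case analysis is imported.

We obtain $O(n^2)$ expected time, deterministically and for the same distributions, without importing any average-case result. We keep the skeleton of $n-1$ passes and a final check, but implement the passes differently. Thus we reprove and strengthen the complexity result of [KS95]; we do not analyze the particular implementation given there.

The idea is as follows. Start Bellman-Ford with all labels equal to zero, so that an edge needs to be relaxed only when it completes a walk of negative cost. Remember the first vertex of each walk. When an edge is needed for the first time, it is as likely to lead back to that first vertex as to any other given vertex not already reached from its tail. If it does lead back, we have a negative cycle and can stop. Consequently at most $n$ distinct edges are relaxed on average, and we can afford to relax them all in every pass.

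**Previous and Related Work.** The average-case study of shortest paths with nonnegative costs goes back to Spira [S73]. In the endpoint-independent model, Moffat and Takaoka [MT87] achieve $O(n\log n)$ expected time per source once the edge lists are sorted. Their analysis was revisited by Mehlhorn and Priebe [MP97], and their algorithm was simplified by Takaoka and Hashim [TH10, T13]. These simplifications concern the subroutine of [KS95] and leave the reduction in place. In that reduction, each auxiliary network is built from labels that depend on the same random costs, a dependence that the proof sketch in [KS95] does not discuss. Our argument treats the whole execution at once and needs no independence between passes.

Cooper, Frieze, Mehlhorn and Priebe [CFMP00] proved an $O(n^2)$ average-case bound with negative costs in the vertex-potential model, a different family of distributions in which negative cycles cannot occur. For worst-case real costs, Fineman [F24] was the first to improve on Bellman-Ford. Later work reached $n^{2+o(1)}$ time [KS26, LLZ26], and then $m^{1+o(1)}$ time on networks with $m$ edges [HLLZ26]. These algorithms are randomized and much more involved, and their stated bounds do not imply $O(n^2\log n)$.

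The ingredients of our algorithm are old. Computing vertex potentials by Bellman-Ford and then running Dijkstra's algorithm [D59] is Johnson's method [J77]. Skipping edges that cannot improve even the largest label is implicit in [S73] and explicit in the verification procedure of Wilson and Zwick [WZ13, Section 3.1]. Extending a walk only while its total is favorable, and trying to close it at its first vertex, is familiar from the gain criterion of Lin and Kernighan [LK73]. For early detection of negative cycles and related heuristics, see [CG99, WT05]. Our contribution is the exchange argument of Lemma 2.3 and the resulting time bound, which we have not found in the literature.

Section 2 contains the algorithm and the complete proof. Section 3 extends the result to the version of the model without loops, and Section 4 concludes.

## 2 The Algorithm

In Section 2.1 we describe the algorithm and bound its running time in terms of the number of distinct edges it relaxes. In Section 2.2 we bound the expectation of that number.

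We identify a network on $V=\{1,\dots,n\}$ with its $n\times n$ cost matrix $c$. As in [KS95], the matrix includes the diagonal, and a loop counts as a cycle. We also allow $c(u,v)=+\infty$, which denotes a missing edge. A *walk* may repeat vertices, and a walk with no edges has cost $0$. Additions, subtractions and comparisons take unit time.

### 2.1 Bellman-Ford with a stopping rule

Every vertex $v$ carries a *label* $p(v)$ and a *root* $r(v)$. The algorithm appears in Figure 1. One execution of lines 4–7 is a *scan* of $u$. The edge $(u,v)$ is *relaxed* whenever line 7 is executed for it, whether or not $p(v)$ changes.

```
procedure ROOT_SSSP(network G, source s)
 1   for all v ∈ V do { p(v) := 0;  r(v) := v }
 2   for i = 1 to n−1 do                                 // pass i
 3       for u = 1 to n do
 4           x := p(u);   A := { v ∈ V : x + c(u,v) < 0 }
 5           if r(u) ∈ A then report a negative cycle and stop
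 6           for all v ∈ A do
 7               if x + c(u,v) < p(v) then { p(v) := x + c(u,v);  r(v) := r(u) }
 8   if p(u) + c(u,v) < p(v) for some u,v then report a negative cycle and stop
 9   run Dijkstra from s with costs c(u,v) + p(u) − p(v), obtaining distances δ
10   return Dijkstra's tree and the distances δ(v) − p(s) + p(v)
```

Figure 1: Algorithm ROOT_SSSP

**Lemma 2.1** *On every network, ROOT_SSSP reports a negative cycle if there is one, and otherwise returns shortest paths and distances from $s$.*

**Proof.** Labels never increase, so they are never positive. By induction, $p(v)$ is always the cost of some walk from $r(v)$ to $v$. If the algorithm stops in line 5, then the walk from $r(u)$ to $u$ and the edge $(u,r(u))$ form a closed walk of negative cost. Such a walk contains a negative cycle.

After a completed scan of $u$ we have $p(v)\le x+c(u,v)$ for every $v$. For $v\in A$ this is due to line 7, and for $v\notin A$ it holds because $p(v)\le 0\le x+c(u,v)$. By induction on $i$, after pass $i$ the label $p(v)$ is therefore at most the cost of any walk that ends at $v$ and has at most $i$ edges.

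If there is no negative cycle, some cheapest walk ending at $v$ has at most $n-1$ edges, so its cost equals the final label $p(v)$. Hence

$$p(v)\le p(u)+c(u,v)\qquad\text{for all }u,v. \tag{1}$$

Conversely, if (1) holds, then summing it around a cycle shows that the cycle is not negative. So line 8 decides correctly. Finally, the costs in line 9 are nonnegative by (1), and they shift the cost of every path from $s$ to $v$ by the same amount $p(s)-p(v)$. So the output in line 10 is correct. ■

Let $K$ be the number of *distinct* edges relaxed in line 7 during the whole execution.

**Lemma 2.2** *ROOT_SSSP can be implemented to run in $O(n^2+nK)$ time.*

**Proof.** For each $u$, store the set $A_u$ used in its latest scan, initially empty. Store also $\mu_u=\min\{c(u,v):v\notin A_u\}$, where $\min\emptyset=+\infty$. Since $p(u)$ never increases, the set can only grow. In line 4 we reuse $A_u$ if $x+\mu_u\ge0$. Otherwise the set has grown, and we recompute $A_u$ and $\mu_u$ from row $u$ in $O(n)$ time. A scan with a recomputation either stops the algorithm or relaxes some edge for the first time, so there are at most $K+1$ recomputations.

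Line 5 is the single test $x+c(u,r(u))<0$. Thus, apart from recomputations, each pass takes $O(n+K)$ time. The initialization, line 8, and Dijkstra's algorithm implemented with an array each take $O(n^2)$ time. ■

### 2.2 The average case

A distribution on cost matrices is *endpoint-independent* if, for all fixed $u,v,w\in V$, it is preserved by exchanging the entries $c(u,v)$ and $c(u,w)$. This is the definition in [KS95], where it is phrased in terms of distribution functions. Ties among costs are allowed, and the costs need not be independent.

**Lemma 2.3** *Under an endpoint-independent distribution, $\mathbf E[K]\le n$.*

**Proof.** Number the scans $t=1,\dots,n(n-1)$. The vertex $u_t$ scheduled for scan $t$ does not depend on the input. For $v,w\in V$, define two events:

- $F(t,v,w)$: scan $t$ begins with $r(u_t)=w$, and it relaxes $(u_t,v)$ for the first time.
- $H(t,w)$: scan $t$ begins with $r(u_t)=w$, and it stops the algorithm in line 5.

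We claim that

$$\Pr[F(t,v,w)]\le\Pr[H(t,w)]. \tag{2}$$

Fix $t,v,w$, write $u=u_t$, and let $c'$ be the matrix $c$ with $c(u,v)$ and $c(u,w)$ exchanged. Since $c'$ has the same distribution as $c$, it suffices to show that $c\in F(t,v,w)$ implies $c'\in H(t,w)$.

Let $c\in F(t,v,w)$, and let $x$ be the label of $u$ when scan $t$ begins. This scan relaxes $(u,v)$ and does not stop, so

$$x+c(u,v)<0\le x+c(u,w).$$

Consider any earlier scan of $u$. It begins with some label $y\ge x$, and

$$y+c(u,v)\ge0,\qquad y+c(u,w)\ge 0.$$

The first inequality holds because that scan did not relax $(u,v)$, and the second because $y\ge x$. With label $y$, therefore, neither $v$ nor $w$ belongs to $A$, whether the matrix is $c$ or $c'$. So this scan acts identically on the two matrices. Scans of other vertices do not use row $u$ at all.

By induction on the scans, the execution on $c'$ reaches scan $t$ with the same labels and roots as the execution on $c$. There $r(u)=w$ and

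$$x+c'(u,w)=x+c(u,v)<0,$$

so it stops in line 5. This proves (2).

The algorithm stops at most once, so the events $H(t,w)$ are pairwise disjoint. Hence

$$\mathbf E[K]=\sum_{v}\sum_{t,w}\Pr[F(t,v,w)]\le\sum_v\sum_{t,w}\Pr[H(t,w)]\le\sum_v 1=n. \qquad ■$$

Lemmas 2.1, 2.2 and 2.3 together give the main result.

**Theorem 2.1** *Let the real edge costs of an $n$-vertex network $G$ have an endpoint-independent distribution. The deterministic algorithm ROOT_SSSP reports a negative cycle if $G$ has one, and otherwise finds shortest paths from $s$. Its expected running time over this distribution is $O(n^2)$, and in particular $O(n^2\log n)$.*

Since $K\le n^2$, the worst-case time is $O(n^3)$, as in [KS95]. Each label is a sum of fewer than $n^2$ input costs, so the algorithm is strongly polynomial.

## 3 Networks Without Loops

The model is also commonly stated without loops; see, for example, [WZ13]. In this version $c(u,u)=+\infty$, and the distribution must be preserved only by exchanges of $c(u,v)$ and $c(u,w)$ with $v,w\ne u$. Theorem 2.1 does not depend on this section.

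**Theorem 3.1** *ROOT_SSSP also runs in $O(n^2)$ expected time under every endpoint-independent distribution without loops.*

**Proof.** Let $n\ge2$. By Lemma 2.2 it suffices to show that $\mathbf E[K]\le 2n$. No loop is ever relaxed, so (2) remains valid whenever $w\ne u_t$. Thus the expected number of first relaxations made in scans with $r(u)\ne u$ is at most $n$. Let $K_0$ count those made in scans with $r(u)=u$.

An update in line 7 has $v\in A$ and $r(u)\notin A$, so it leaves $r(v)\ne v$. Hence $r(u)=u$ only while $p(u)$ has never changed. In that case $A$ equals $N_u=\{v:c(u,v)<0\}$, and these edges can be new only in the first pass. Moreover, $u\notin N_z$ for every $z<u$, since otherwise the first scan of $z$ would have left $p(u)$ negative. Therefore

$$K_0\le\sum_u |N_u|\cdot\mathbf 1[\,u\notin N_z\text{ for all }z<u\,].$$

Condition on all the sizes $|N_z|$, and put $q_z=|N_z|/(n-1)$. The permitted exchanges can transform any tuple $(N_1,\dots,N_n)$ with these sizes into any other. So the $N_z$ are independent uniform subsets of $V\setminus\{z\}$ of the given sizes. The conditional expectation of $K_0$ is then at most

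$$(n-1)\sum_u q_u\prod_{z<u}(1-q_z)=(n-1)\Big(1-\prod_z(1-q_z)\Big)\le n-1. \qquad ■$$

## 4 Conclusion and Open Problems

In the endpoint-independent model, SSSP with real costs takes expected time linear in the size of the cost matrix. The proof also shows what makes the model easy: a search cannot keep finding new edges that complete negative walks without soon closing a negative cycle. This argument does not extend to the vertex-potential model, where negative cycles are excluded by construction. It would be interesting to find a natural class of distributions that contains both models and admits an equally short analysis.

## References

[B58] R. Bellman. *On a routing problem,* Quart. Appl. Math., 16 (1958), 87–90.

[B83] P. A. Bloniarz. *A shortest-path algorithm with expected time $O(n^2\log n\log^* n)$,* SIAM J. Comput., 12 (1983), 588–600.

[CG99] B. V. Cherkassky and A. V. Goldberg. *Negative-cycle detection algorithms,* Math. Program., 85 (1999), 277–311.

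[CFMP00] C. Cooper, A. Frieze, K. Mehlhorn and V. Priebe. *Average-case complexity of shortest-paths problems in the vertex-potential model,* Random Struct. Alg., 16 (2000), 33–46.

[D59] E. W. Dijkstra. *A note on two problems in connexion with graphs,* Numer. Math., 1 (1959), 269–271.

[F24] J. T. Fineman. *Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time,* Proc. 56th ACM Symp. on Theory of Computing, 2024. arXiv:2311.02520.

[FF62] L. R. Ford Jr. and D. R. Fulkerson. *Flows in Networks,* Princeton University Press, 1962.

[HLLZ26] I. M. Hair, G. Z. Li, J. Li and J. Zhang. *Bellman-Ford in almost-linear time,* arXiv:2607.19346, 2026.

[J77] D. B. Johnson. *Efficient algorithms for shortest paths in sparse networks,* J. ACM, 24 (1977), 1–13.

[KS26] S. Khanna and J. Song. *An $n^{2+o(1)}$ time algorithm for single-source negative weight shortest paths,* arXiv:2602.16638, 2026.

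[KS95] S. G. Kolliopoulos and C. Stein. *Finding real-valued single-source shortest paths in $o(n^3)$ expected time,* Tech. Rept. PCS-TR95-272, Dartmouth College, 1995.

[LLZ26] G. Z. Li, J. Li and J. Zhang. *Bellman-Ford in almost-linear time for dense graphs,* arXiv:2602.16153, 2026.

[LK73] S. Lin and B. W. Kernighan. *An effective heuristic algorithm for the traveling-salesman problem,* Oper. Res., 21 (1973), 498–516.

[MP97] K. Mehlhorn and V. Priebe. *On the all-pairs shortest-path algorithm of Moffat and Takaoka,* Random Struct. Alg., 10 (1997), 205–220.

[MT87] A. Moffat and T. Takaoka. *An all pairs shortest path algorithm with expected time $O(n^2\log n)$,* SIAM J. Comput., 16 (1987), 1023–1031.

[S73] P. M. Spira. *A new algorithm for finding all shortest paths in a graph of positive arcs in average time $O(n^2\log^2 n)$,* SIAM J. Comput., 2 (1973), 28–32.

[T13] T. Takaoka. *A simplified algorithm for the all pairs shortest path problem with $O(n^2\log n)$ expected time,* J. Comb. Optim., 25 (2013), 326–337.

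[TH10] T. Takaoka and M. Hashim. *A simpler algorithm for the all pairs shortest path problem with $O(n^2\log n)$ expected time,* Proc. COCOA, 2010.

[WZ13] D. B. Wilson and U. Zwick. *A forward-backward single-source shortest paths algorithm,* Proc. 54th IEEE Symp. on Foundations of Computer Science, 2013, 707–716. Full version: arXiv:1405.7619.

[WT05] C.-H. Wong and Y.-C. Tam. *Negative cycle detection problem,* Lecture Notes in Computer Science, Vol. 3669, 2005, 652–663.
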